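\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[left=2cm,right=2cm,top=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rema}{Remark}[section]
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ud}{u^\dagger}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}

\begin{document}

\title[Cross-Fitted Golub--Kahan Regularization]{Cross-Fitted Golub--Kahan Regularization from Repeated Measurements: Sharp Oracle Inequalities Under Finite-Variance Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
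\textbf{Abstract.} We propose a Krylov method, \texttt{CFGK}, for a compact linear equation whose right-hand side is measured $q$ times independently. Most of the measurements generate a Golub--Kahan basis, and the others supply the coefficients. The noise is only required to be centered, to have bounded covariance, and to meet a summability condition that is automatic if the singular values decay at least polynomially. The method uses a bound on the covariance but no singular values or vectors. We prove a finite-sample oracle inequality for the reconstruction error, with leading constant $1+O(1/\log q)$, against all $[0,1]$-valued spectral filters with cutoff at least of order $q^{-1}\log^2q$. The filter need not be monotone, but it is charged for a relative error of about $(\log q)^{-1/3}$ in the eigenvalues. The remainder is $O(\log^4q)$ times the variance bound for a single singular component. The inequality controls the supremum over all sufficiently late iterates, so stopping late does no harm. For white noise of any distribution and singular values $\sigma_j\sim cj^{-a}$, the method attains Pinsker's exact minimax constant on all H\"older source sets simultaneously. It has this accuracy after $D^{a/(a+1)}$ steps, up to logarithms, where Pinsker's estimator uses about $D$ singular triplets. We also show that no method that sees only the average of the measurements satisfies the oracle inequality.
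\end{quote}

\section{Introduction}
The subject of this paper is the ill-posed equation
\begin{equation}\label{model}
\T u=v,
\end{equation}
where $\T:\mathcal U\to\mathcal V$ is a compact linear operator between real separable Hilbert spaces, scaled so that $\|\T\|\le1$. A system of equations takes this form once its operators are stacked. We write $\ud$ for the minimum-norm solution. In place of $v$ we are given $q$ measurements $v_i=\T\ud+\xi_i$, whose errors are independent, identically distributed, and satisfy
\begin{equation}\label{noise}
\E\langle\xi_i,w\rangle=0,\qquad \E\langle\xi_i,w\rangle^2\le\delta^2\|w\|^2,\qquad w\in\mathcal V.
\end{equation}
Thus $\delta>0$ bounds the noise in one linear functional. The noise itself may have infinite norm, heavy tails and unknown correlations.

Let $\T\be_j=\sigma_j\bff_j$, $\sigma_1\ge\sigma_2\ge\dots>0$, be the singular value decomposition (SVD). Put $\lambda_j=\sigma_j^2$, $\ud_j=\langle\ud,\be_j\rangle$ and $s_j^2=\E\langle\xi_1,\bff_j\rangle^2$. Our other standing assumption is that
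\begin{equation}\label{summable}
\kappa^2:=\sum_j\lambda_j^{2p}s_j^2<\infty\quad\text{for some integer }p\ge0.
\end{equation}
It holds with $p=0$ if $\E\|\xi_1\|^2<\infty$. It follows from \eqref{noise} if $\sigma_j=O(j^{-a})$ for some $a>0$.

The classical linear methods are spectral filters \cite{EHN}. A function $\phi$ maps data $g$ to
\[
u_\phi(g)=\sum_j\phi(\lambda_j)\sigma_j^{-1}\langle g,\bff_j\rangle\be_j .
\]
When $g$ is the average of all $q$ measurements, the mean squared error is
\begin{equation}\label{risk}
R(\phi)=\sum_j\ell_j(\phi(\lambda_j)),\qquad \ell_j(x):=(1-x)^2(\ud_j)^2+\frac{x^2s_j^2}{q\lambda_j}.
\end{equation}
The best filter depends on $\ud$ and on the noise. For Gaussian noise of known variance and polynomially decaying singular values, Cavalier and Tsybakov \cite{CT} showed that a blockwise Stein rule asymptotically matches the best monotone filter. It therefore attains the exact minimax constant of Pinsker \cite{Pinsker} adaptively. That rule needs the SVD, which is out of reach for large problems. The rule of Li and Werner \cite{LW} avoids the SVD and gives optimal rates, up to constants, for mildly ill-posed problems with Gaussian white noise.

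Large problems are usually solved by Krylov methods. These are semiconvergent: the error first falls and then grows, so the result depends on the stopping index. For noise of bounded norm, the discrepancy principle makes conjugate gradients order optimal \cite{Nem,Hanke}. Gaussian white noise was treated by Blanchard and Math\'e \cite{BM} and by Hucker and Rei\ss{} \cite{HR}. The latter obtain minimax rates, up to constants, from an accurately known noise level and in a range of smoothness that depends on the discretization.

Recently, Verma, Bajpai and Giri \cite{VBG} combined Krylov projection with randomized iterated Tikhonov regularization. In their deblurring experiment, each of several repeated measurements generates a Golub--Kahan basis and is then fitted in that basis. They prove convergence to a solution of the projected system under norm bounds on the noise. They leave open the rates under \emph{a posteriori} stopping, and the extension to distribution-free white noise through repeated measurements. For noise of bounded norm, Jin \cite{Jin} has since obtained rates for stochastic mirror descent. The distribution-free setting goes back to Harrach, Jahn and Potthast \cite{HJP1,HJP2}, see also \cite{Jahn}. They average the measurements and apply a discrepancy principle, and they note in \cite{HJP2} that their rates are not statistically optimal.

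We show that in this setting a Krylov method can do as well as an optimally chosen spectral filter. The key is \emph{not} to fit a measurement in its own basis. Each Golub--Kahan vector has the form $x_j=\T^*w_j$ with a computable $w_j$, so that
\begin{equation}\label{coefficient}
\langle\ud,x_j\rangle=\langle v,w_j\rangle .
\end{equation}
A measurement that played no part in building the basis thus gives unbiased estimates of the coefficients of $\ud$ itself. The total variance of the first $l$ estimates is at most $\delta^2\Theta_l$, where $\Theta_l=\sum_{j\le l}\|w_j\|^2$. Our main observation is that the same number governs the approximation power of the Krylov space, whatever the spectrum. By the time $\Theta_{l+1}$ exceeds $1/t$ by a logarithmic factor, the $l$-th space contains very accurate copies of all slightly smoothed filtered solutions with cutoff $t$. Competing with all of them therefore costs little more than the variance of one singular component.

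Several ingredients are known. Inserting the generating data into \eqref{coefficient} gives Craig's method \cite{Craig}. Estimated linear functionals were used to aggregate regularized solutions in \cite{CPX}, and fitting one noisy copy to another is the idea of \cite{N2N}. We also use range-restricted starting vectors \cite{Hanke}, the median of means \cite{NY} and penalized model selection \cite{BBM}. The closest work in spirit is that of Lu, Goodhill and Hu \cite{LGH}, who minimize a leave-one-out risk over a Krylov space and approach the best analytic filter. They treat the prediction risk of regression with dimension proportional to sample size. Here the loss is the reconstruction error of an infinite-dimensional ill-posed problem.

\subsection{Contributions}
Under \eqref{noise} and \eqref{summable}, and in exact arithmetic, we prove the following.
\begin{itemize}
\item The cross-fitted Golub--Kahan method \texttt{CFGK} has a pathwise error bound that is nonincreasing in the iteration index. Its stopping rule terminates on every sample path (Lemmas~\ref{monotone} and~\ref{termination}).
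\item It satisfies an oracle inequality with leading constant $1+O(1/\log q)$ against every $[0,1]$-valued filter with cutoff $t\gtrsim q^{-1}\log^2q$, evaluated at slightly perturbed eigenvalues. The remainder is of order $\delta^2\log^4q/(qt)+q^{-2}$. No source condition or regularity of the spectrum is needed (Theorem~\ref{main}).
\item If the propagated variance grows like a power larger than one, it matches the best monotone filter up to a factor $1+o(1)$ and a nearly parametric remainder. For white noise and $\sigma_j\sim cj^{-a}$, it attains Pinsker's constant with no knowledge of the smoothness, the noise level or the noise distribution (Theorems~\ref{monotone_oracle}--\ref{fixed_r}).
\item For $\sigma_j=j^{-a}$ there are problems on which every method that sees only the average of the measurements is worse than \texttt{CFGK} by a power of $q$ (Theorem~\ref{averaging}).
\end{itemize}
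These results concern the minimum-norm solution. We do not treat the general convex penalties of \cite{VBG}.

\subsection{Organization}
Section~\ref{sec:prelim} collects auxiliary results and Section~\ref{sec:method} describes the method. Section~\ref{sec:analysis} proves the oracle inequality, and Section~\ref{sec:sharp} derives exact asymptotics. Section~\ref{sec:examples} contains examples and the lower bound for averaging. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
Put $B=\T\T^*$. Only functionals in the closure of the range of $\T$ will be used, so we assume that this closure is $\mathcal V$. Then $\T^*$ and $B$ are injective. If $w$ is random and independent of $\xi_i$, then $\langle\xi_i,w\rangle$ means $\sum_j\langle\xi_i,\bff_j\rangle\langle w,\bff_j\rangle$, which converges in mean square conditionally on $w$. We write $H=1+\|\ud\|^2+\kappa^2$, and $C_p$ denotes constants that depend only on $p$.

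\subsection{Tools from probability}
The following property of medians is standard.

\begin{lemma}\label{median}
Let $K\ge5$ be odd, and let $Y_1,\dots,Y_K$ be independent with $\E Y_i^2\le s^2$. Their median $Y$ satisfies $(\E|Y|^K)^{1/K}\le3s$.
\end{lemma}
\begin{proof}
If $|Y|>x$, then $|Y_i|>x$ for at least $(K+1)/2$ indices. Chebyshev's inequality and a union bound give $\PP(|Y|>x)\le(2s/x)^{K+1}$. Integration yields $\E|Y|^K\le(K+1)(2s)^K\le(3s)^K$.
\end{proof}

Let $G$ have the Gamma density $x^{r-1}e^{-x}/(r-1)!$ on $(0,\infty)$. Chernoff's bound and the formula $\E G^{-i}=(r-i-1)!/(r-1)!$ give
\begin{equation}\label{gamma}
\PP(|\log(G/r)|>h)\le2e^{-rh^2/3}\quad(0<h\le1),\qquad \E(r/G)^i\le2^i\quad(1\le i\le r/2).
\end{equation}

\subsection{Tools from approximation theory}
By a \emph{kernel} we mean a bounded measurable function $m$ on $(0,\infty)$ with bounded support. We write $F_m(\lambda)=\int_0^\infty m(\tau)e^{-\tau\lambda}d\tau$, and $\|m\|_2$ is the $L^2$ norm. The next lemma bounds the error of Newton interpolation of $F_m$. For related bounds for Stieltjes functions, see \cite{FGS}.

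\begin{lemma}\label{interpolation}
Let $S(\lambda)=\prod_{i=1}^l(1-\lambda/\theta_i)$ with $l\ge0$ and all $\theta_i>0$. For every kernel $m$ there is a polynomial $P$ of degree less than $l$, with $P=0$ if $l=0$, such that
\[
\sqrt\lambda\,|F_m(\lambda)-P(\lambda)|\le\|m\|_2\,|S(\lambda)|\qquad\text{for all }\lambda>0.
\]
\end{lemma}
\begin{proof}
Fix $\lambda>0$ and put $\theta_{l+1}=\lambda$. Let $\gamma_1,\dots,\gamma_{l+1}$ solve
\[
\gamma_1'=-\theta_1\gamma_1,\qquad \gamma_i'=\theta_{i-1}\gamma_{i-1}-\theta_i\gamma_i\quad(i\ge2),\qquad \gamma(0)=(1,0,\dots,0).
\]
These functions are nonnegative, and only $\gamma_{l+1}$ depends on $\lambda$. Their sum starts at $1$ and has derivative $-\lambda\gamma_{l+1}$. Hence $\gamma_{l+1}\le1$ and $\int_0^\infty\gamma_{l+1}\le1/\lambda$, so $\|\gamma_{l+1}\|_2\le\lambda^{-1/2}$.

Let $S_i=\prod_{j<i}(1-\lambda/\theta_j)$. Since $\theta_i(S_{i+1}-S_i)=-\lambda S_i$, the function $Y=\sum_{i\le l+1}\gamma_iS_i$ satisfies $Y'=-\lambda Y$ and $Y(0)=1$. Thus $Y(\tau)=e^{-\tau\lambda}$. Integrating against $m$ gives
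\[
F_m(\lambda)=\sum_{i\le l}S_i\int m\gamma_i+S(\lambda)\int m\gamma_{l+1}.
\]
Take the sum as $P$ and apply the Cauchy--Schwarz inequality to the last integral.
\end{proof}

\subsection{Smoothing of filters}
A \emph{filter} is a Borel function $\phi:(0,\infty)\to[0,1]$. It has \emph{cutoff} $t$ if it vanishes on $(0,t)$. Define
\begin{equation}\label{Rh}
R_h(\phi)=\sum_j\ \sup_{|\log(\lambda/\lambda_j)|\le h}\ell_j(\phi(\lambda)).
\end{equation}
This is the worst risk of $\phi$ when it is evaluated at eigenvalues known only up to a factor $e^{\pm h}$. In particular $R_0=R$. The smoothing below is that of the Post--Widder formula \cite{Widder}.

\begin{lemma}\label{smoothing}
Let $\phi$ be a filter with cutoff $t$, let $r\ge8p+4$ be an integer, and let $0<h\le1$. There is a kernel $m$ with $\|m\|_2\le e^rt^{1/2-r}$ such that $\psi(\lambda)=\lambda^rF_m(\lambda)$ satisfies
\[
R(\psi)\le R_h(\phi)+2e^{-rh^2/6}\big(\|\ud\|^2+\kappa^2(2/t)^{2p+1}\big).
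\]
\end{lemma}
\begin{proof}
Take $m(\tau)=\phi(r/\tau)\tau^{r-1}/(r-1)!$, which vanishes for $\tau>r/t$. Then
\[
\|m\|_2\le\frac{(r/t)^{r-1/2}}{(r-1)!\sqrt{2r-1}}\le\frac{r^r}{r!}\,t^{1/2-r}\le e^rt^{1/2-r},
\]
and $\psi(\lambda)=\E\phi(\lambda r/G)$. By convexity, $R(\psi)\le\E\sum_j\ell_j(\phi(\lambda_jr/G))$. Outside the event $\mathcal B=\{|\log(G/r)|>h\}$ this sum is at most $R_h(\phi)$. On $\mathcal B$ we use $\phi(\lambda)^2\le(\lambda/t)^{2p+1}$, which bounds the sum by $\|\ud\|^2+\kappa^2(r/(Gt))^{2p+1}$. The Cauchy--Schwarz inequality and \eqref{gamma} finish the proof.
\end{proof}

\section{The proposed method}\label{sec:method}
Let $q\ge500$, and set
\[
L=\lceil\log q\rceil,\qquad K=2L+3,\qquad b=\lfloor q/(KL)\rfloor,\qquad \varepsilon^2=9\delta^2/b\le54\,\delta^2L^2/q.
\]
We hold out $K$ disjoint groups of $b$ measurements, with means $\bar v_1,\dots,\bar v_K$. The remaining measurements, at least $q(1-1/L)$ in number, have mean $\bar v$. For any function $\psi$ with $R(\psi)<\infty$,
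\begin{equation}\label{training}
\E\|u_\psi(\bar v)-\ud\|^2\le\frac L{L-1}R(\psi),\qquad \E\|B^p\bar v\|^2\le H.
\end{equation}
The starting vector is $y=B^{r-1}\bar v$, with an integer $r\ge p+1$. It lies in $\mathcal V$ almost surely. Our default is $r=L^2$, which does not require knowledge of $p$ when $q$ is large. Theorem~\ref{fixed_r} treats fixed $r$.

With $x_0=w_0=0$ and $\beta_1g_1=y$, we run the Golub--Kahan process with one extra recurrence:
\begin{equation}\label{GK}
\alpha_jx_j=\T^*g_j-\beta_jx_{j-1},\qquad \alpha_jw_j=g_j-\beta_jw_{j-1},\qquad \beta_{j+1}g_{j+1}=\T x_j-\alpha_jg_j.
\end{equation}
Here $\alpha_j,\beta_j\ge0$ normalize $x_j$ and $g_j$. The vectors $g_1,\dots,g_l$ and $x_1,\dots,x_l$ are orthonormal bases of
\[
W_l=\operatorname{span}\{y,By,\dots,B^{l-1}y\}\qquad\text{and}\qquad X_l=\T^*W_l.
\]
By induction, $w_j\in W_j$ and $\T^*w_j=x_j$. Since $\T^*$ is injective, the process can break down only through $\beta_{l+1}=0$. Let $l_\infty\le\infty$ be the first such $l$.

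Two scalar sequences steer the method:
\[
\Theta_l=\sum_{j\le l}\|w_j\|^2,\qquad \rho_l=\min_{x\in X_l}\|y-\T x\|=\min_{\deg S\le l,\ S(0)=1}\|S(B)y\|.
\]
Let $B_l$ be the compression of $B$ to $W_l$. The vectors $B_l^{1/2}w_j$, $j\le l$, form an orthonormal basis of $W_l$, so
\begin{equation}\label{trace}
\Theta_l=\operatorname{tr}B_l^{-1}\ge l.
\end{equation}
The number $\rho_l$ is the LSQR residual for the right-hand side $y$, and is obtained from the $\alpha_j,\beta_j$ by a scalar recursion \cite{PS}. It is nonincreasing and vanishes for $l\ge l_\infty$. We use the classical fact that, for $l\le l_\infty$, the minimizing polynomial $S$ has $l$ positive real zeros \cite[Chapter~2]{Hanke}.

Following \eqref{coefficient}, we estimate the coefficients from the held-out data:
\begin{equation}\label{iterates}
z_j=\operatorname*{median}_{1\le i\le K}\langle\bar v_i,w_j\rangle,\qquad u_l=\sum_{j\le l}z_jx_j.
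\end{equation}
The $k$-th iterate $\hat u_k$ is the partial sum $u_l$, $0\le l\le k$, with the smallest value of
\begin{equation}\label{criterion}
\Gamma_l=4\Pi_l-\sum_{j\le l}z_j^2,\qquad\text{where}\quad \Pi_l=6\varepsilon^2\Theta_l(1+\Theta_l/q).
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{CFGK} with \emph{a posteriori} stopping}\label{algo}
\begin{algorithmic}[1]
\State Input: $v_1,\dots,v_q$, $\delta$ and $r$.
\State Form $\bar v,\bar v_1,\dots,\bar v_K$ and $y=B^{r-1}\bar v$. Set $u_0=\hat u_0=0$ and $\Gamma_0=0$.
\For{$k=0,1,\dots$}
\State Compute $\beta_{k+1}$ and $\rho_k$. If $\rho_k\le q^{-r}$, output $\hat u_k$ and stop.
\State Compute $g_{k+1},x_{k+1},w_{k+1}$ by \eqref{GK}. If $\Theta_{k+1}>q$, output $\hat u_k$ and stop.
\State Compute $z_{k+1}$, $u_{k+1}$ and $\Gamma_{k+1}$ by \eqref{iterates} and \eqref{criterion}.
\State Set $\hat u_{k+1}=u_{k+1}$ if $\Gamma_{k+1}<\min_{l\le k}\Gamma_l$, and $\hat u_{k+1}=\hat u_k$ otherwise.
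\EndFor
\end{algorithmic}
\end{algorithm}

We denote the stopping index by $k_*$. For the analysis, $\hat u_k$ is defined for all $k$ by ignoring the stopping tests, with $\hat u_k=\hat u_{l_\infty}$ for $k>l_\infty$.

\begin{rema}
Forming $y$ takes $r-1$ products with each of $\T$ and $\T^*$. Every step takes one more product with each, and $K+O(1)$ inner products. Only $K+O(1)$ vectors are stored.
\end{rema}

\section{Convergence analysis}\label{sec:analysis}
We first show that $\hat u_k$ is almost as close to $\ud$ as the Krylov space is. We then show that the Krylov space is almost as close to $\ud$ as any smoothed filtered solution.

\subsection{Monotone error bound and finite termination}
Write $c_j=\langle\ud,x_j\rangle$ and $\Xi_l=\sum_{j\le l}(z_j-c_j)^2$, and let $Z=\sup_l(\Xi_l-\Pi_l)_+$.

\begin{lemma}\label{monotone}
We have $\E Z\le8\varepsilon^2$. On every sample path and for every integer $k\le l_\infty$,
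\[
\|\hat u_k-\ud\|^2\le\min_{0\le l\le k}\big\{\operatorname{dist}(\ud,X_l)^2+10\Pi_l\big\}+2Z.
\]
\end{lemma}
\begin{proof}
Condition on $\bar v$, which fixes all $x_j$ and $w_j$. By \eqref{coefficient}, the $K$ variables $\langle\bar v_i,w_j\rangle-c_j$ are independent, with second moments at most $\delta^2\|w_j\|^2/b$. Lemma~\ref{median} gives
\begin{equation}\label{moments}
\big(\E[\,|z_j-c_j|^K\mid\bar v\,]\big)^{1/K}\le\varepsilon\|w_j\|.
\end{equation}
By Minkowski's inequality, the conditional $L^{K/2}$ norm of $\Xi_l$ is at most $\varepsilon^2\Theta_l$.

For $i\ge0$ put $\omega_i=2^i/q$, and let $l_i$ be the largest $l$ with $\Theta_l<2^{i+1}$. It is finite by \eqref{trace}. If $2^i\le\Theta_l<2^{i+1}$, then $\Xi_l-\Pi_l\le\Xi_{l_i}-6\varepsilon^22^i(1+\omega_i)$. We use $(Y-x)_+\le Y^{K/2}x^{1-K/2}$ for $Y\ge0$, $x>0$, together with $K/2-1\ge L\ge2$ and $3^{-L}\le1/q$. This gives
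\[
\E[Z\mid\bar v]\le\sum_{i\ge0}\frac{2^{i+1}\varepsilon^2}{(3(1+\omega_i))^{K/2-1}}\le2\varepsilon^2\sum_{i\ge0}\frac{\omega_i}{(1+\omega_i)^2}\le8\varepsilon^2 .
\]

Now let $\hat u_k=u_n$, fix $l\le k$, and put $d=\operatorname{dist}(\ud,X_l)$. We have $\Gamma_n\le\Gamma_l$.

\emph{Case 1: $n\le l$.} Then $\sum_{n<j\le l}z_j^2\le4\Pi_l$. Since $c_j^2\le2z_j^2+2(z_j-c_j)^2$,
\[
\|u_n-\ud\|^2=d^2+\sum_{n<j\le l}c_j^2+\Xi_n\le d^2+8\Pi_l+2\Xi_l\le d^2+10\Pi_l+2Z.
\]

\emph{Case 2: $n>l$.} Then $4(\Pi_n-\Pi_l)\le\sum_{l<j\le n}z_j^2\le2\sum_{l<j\le n}c_j^2+2\Xi_n$. Hence
\[
\|u_n-\ud\|^2=d^2-\sum_{l<j\le n}c_j^2+\Xi_n\le d^2+2\Pi_l+2(\Xi_n-\Pi_n)\le d^2+2\Pi_l+2Z.\qedhere
\]
\end{proof}

The number of steps needed to resolve the spectrum down to $t$ will be bounded by
\[
k(t):=\min_{j\ge0}\big\{j+3r\sigma_{j+1}t^{-1/2}\big\},
\]
where $\sigma_j=0$ beyond the rank of $\T$. If $\sigma_j\le cj^{-a}$ and $t\le1$, the choice $j=\lfloor(rt^{-1/2})^{1/(a+1)}\rfloor$ shows that
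\begin{equation}\label{count}
k(t)\le(1+3c)(rt^{-1/2})^{1/(a+1)}.
\end{equation}
Apart from the factor $r$, this is the classical iteration count of conjugate gradients \cite[Chapter~7]{EHN}.

\begin{lemma}\label{termination}
Let $r=L^2\ge8p+4$ and $r'=r-1-p$. For $t>0$ and all integers $k\ge k(t)$,
\begin{equation}\label{residual_bound}
\rho_k\le(t/e^2)^{r'}\|B^p\bar v\|.
\end{equation}
Moreover $k_*\le q$ on every sample path, and $k_*\le\lceil k(1/q)\rceil$ with probability at least $1-C_pHq^{-2}$.
\end{lemma}
\begin{proof}
Let $j$ attain the minimum in $k(t)$. If $\sigma_{j+1}=0$, put $P=1$. Otherwise let $N=\lceil e\sigma_{j+1}t^{-1/2}\rceil$, and let $P$ be the Fej\'er polynomial of degree $N-1$ defined by
\[
P(\lambda_{j+1}\sin^2\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^2.
\]
Then $P(0)=1$ and $0\le\lambda P(\lambda)\le t/e^2$ on $[0,\lambda_{j+1}]$. The polynomial $S=P^{r'}\prod_{i\le j}(1-\lambda/\lambda_i)$ has degree at most $k(t)$. It satisfies $\lambda_i^{r'}|S(\lambda_i)|\le(t/e^2)^{r'}$ for all $i$. As $y=B^{r'}B^p\bar v$, we obtain \eqref{residual_bound}.

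The bound $k_*\le q$ follows from \eqref{trace}, since a breakdown triggers the first stopping test. For $t=1/q$, \eqref{residual_bound} gives $\rho_k\le q^{-r}$ unless $\|B^p\bar v\|>e^{2r'}q^{-p-1}$. By \eqref{training} and $r\ge\log^2q$, that event has probability at most $C_pHq^{-2}$.
\end{proof}

\subsection{Approximation power of the Krylov space}
The next lemma links variance to approximation. It is a variant of Nemirovskii's residual estimate \cite{Nem}, see also \cite{HR}. The shift of the index is essential: it applies to the last space \emph{before} $\Theta$ crosses a threshold, however far $\Theta$ then jumps.

\begin{lemma}\label{ritz}
If $l<l_\infty$, then $\rho_l\le3\|e^{-\Theta_{l+1}B/3}y\|$.
\end{lemma}
\begin{proof}
Let $0<\theta_1\le\dots\le\theta_{l+1}$ be the eigenvalues of $B_{l+1}$, and let $S(\lambda)=\prod_{i\ge2}(1-\lambda/\theta_i)$. Since $S$ has degree $l$, the vector $g=S(B)y$ equals $S(B_{l+1})y$. By the Cayley--Hamilton theorem, $B_{l+1}g=\theta_1g$, so $\langle Bg,g\rangle=\theta_1\|g\|^2$. The components of $g$ with $\lambda_j>\frac32\theta_1$ therefore carry at most two thirds of $\|g\|^2$, and
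\[
\rho_l^2\le\|g\|^2\le3\sum_{\lambda_j\le3\theta_1/2}S(\lambda_j)^2\langle y,\bff_j\rangle^2.
\]
For $0\le x\le\frac32$ we have $|1-x|\le e^{-x/3}$. By \eqref{trace}, it follows for $0\le\lambda\le\frac32\theta_1$ that
\[
|S(\lambda)|\le e^{-\lambda(\Theta_{l+1}-1/\theta_1)/3}\le e^{1/2}e^{-\lambda\Theta_{l+1}/3}.
\]
Since $3e<9$, the proof is complete.
\end{proof}

\begin{proposition}\label{pathwise}
On every sample path, the following holds for all kernels $m$, all $0<\Theta\le q$ and all $k$. With $\psi(\lambda)=\lambda^rF_m(\lambda)$ and $\Delta_k=\max\{\rho_k,3\|e^{-\Theta B/3}y\|\}$,
\[
\|\hat u_k-\ud\|^2\le\big(\|u_\psi(\bar v)-\ud\|+\|m\|_2\Delta_k\big)^2+120\varepsilon^2\Theta+2Z.
\]
If $k\ge k_*$, then $\Delta_k\le q^{-r}+3\|e^{-\Theta B/3}y\|$.
\end{proposition}
\begin{proof}
We may assume $k\le l_\infty$. Let $l\le k$ be maximal with $\Theta_l\le\Theta$. Then $10\Pi_l\le120\varepsilon^2\Theta$. Either $l=k$, or $\Theta_{l+1}>\Theta$ and Lemma~\ref{ritz} applies. In both cases $\rho_l\le\Delta_k$.

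Let $S$ be the polynomial that attains $\rho_l$, and take $P$ from Lemma~\ref{interpolation}. Then $\T^*P(B)y\in X_l$, while $\T^*F_m(B)y=u_\psi(\bar v)$. The distance between these two vectors is
\[
\|B^{1/2}(F_m-P)(B)y\|\le\|m\|_2\|S(B)y\|=\|m\|_2\rho_l.
\]
Lemma~\ref{monotone} now gives the first claim. At the stopping index, either $\rho_{k_*}\le q^{-r}$ or $\Theta_{k_*+1}>q\ge\Theta$. The second claim follows from Lemma~\ref{ritz} and the monotonicity of $\rho_k$.
\end{proof}

\subsection{Oracle inequality and regularization property}
We can now prove the main result.

\begin{theorem}\label{main}
Assume \eqref{noise} and \eqref{summable}. Let $q\ge500$, $r=L^2\ge8p+4$ and $h=L^{-1/3}$. For every $t\in[9r/q,1]$ and every filter $\phi$ with cutoff $t$,
\begin{equation}\label{oracle}
\E\sup_{k\ge\min\{k_*,k(t)\}}\|\hat u_k-\ud\|^2\le\Big(1+\frac3L\Big)R_h(\phi)+C\,\frac{\delta^2L^4}{qt}+\frac{C_pH}{q^2},
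\end{equation}
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Take $m$ and $\psi$ from Lemma~\ref{smoothing}. Since $rh^2=L^{4/3}$ and $1/t\le q$, we have $R(\psi)\le R_h(\phi)+C_pHq^{-2}$.

Apply Proposition~\ref{pathwise} with $\Theta=9r/t\le q$. We have
\[
\sup_{\lambda\ge0}\lambda^{r'}e^{-\Theta\lambda/3}=\Big(\frac{3r'}{e\Theta}\Big)^{r'}\le(t/e^2)^{r'}.
\]
Together with \eqref{residual_bound}, this gives $\Delta_k\le q^{-r}+3(t/e^2)^{r'}\|B^p\bar v\|$ for all $k\ge\min\{k_*,k(t)\}$. Using $\|m\|_2\le e^rt^{1/2-r}$ and $qt\ge e^2$, we find for these $k$ that
\[
\|m\|_2\Delta_k\le\Delta:=e^{-r}\big(1+3e^{2p+2}q^{p+1}\|B^p\bar v\|\big).
\]
By \eqref{training} and $r\ge\log^2q$, we have $(1+L)\E\Delta^2\le C_pHq^{-2}$.

Now use $(x+x')^2\le(1+1/L)x^2+(1+L)x'^2$, \eqref{training} and $\E Z\le8\varepsilon^2$. The left side of \eqref{oracle} is at most
\[
\frac{L+1}{L-1}R(\psi)+(1+L)\E\Delta^2+\Big(\frac{1080\,r}t+16\Big)\varepsilon^2.
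\]
The claim follows from $(L+1)/(L-1)\le1+3/L$ and $\varepsilon^2\le54\delta^2L^2/q$.
\end{proof}

The quantity $\delta^2/(qt)$ bounds the variance of one singular component with $\lambda_j=t$, whereas $R_h(\phi)$ contains the variances of all retained components. The algorithm knows neither $t$ nor $\phi$. Because the supremum is inside the expectation, \eqref{oracle} holds at $k_*$ and at any later index, however it depends on the data.

For asymptotic statements we fix $\T$ and the noise distribution and let $q\to\infty$. We call $\delta=\delta(q)$ \emph{admissible} if \eqref{noise} holds and $\delta\le\log q$ for all large $q$. Any valid constant is admissible. So is $\delta=\log q$, which uses no information on the noise.

\begin{corollary}
Let $r=L^2$ and let $\delta$ be admissible. Then $\E\sup_{k\ge k_*}\|\hat u_k-\ud\|^2\to0$ for every minimum-norm solution $\ud$.
\end{corollary}
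\begin{proof}
Fix $t\in(0,1]$ and take $\phi=\mathbf 1_{[t,\infty)}$. The upper limit of the right side of \eqref{oracle} is at most $\sum_{\lambda_j<et}(\ud_j)^2$. Let $t\to0$.
\end{proof}

\begin{rema}
For Gaussian noise, two measurements suffice. Let $v',v''$ be independent Gaussian measurements, each with $2/q$ times the covariance in \eqref{noise}, so that $q$ only sets the noise level. Put $v_\pm=(v'\pm v'')/2$. As in data fission \cite{fission}, $\bar v=v_++L^{-1/2}v_-$ and $\tilde v=v_+-L^{1/2}v_-$ are independent. With $z_j=\langle\tilde v,w_j\rangle$, the left side of \eqref{moments} is at most $\delta\sqrt{K(1+L)/q}\,\|w_j\|\le\varepsilon\|w_j\|$, and \eqref{training} holds too. Our upper bounds use the measurements only through these two estimates.
\end{rema}

\section{Sharp adaptivity of \texttt{CFGK}}\label{sec:sharp}
Throughout this section $\delta$ is admissible. We remove the perturbation $h$ and the cutoff from Theorem~\ref{main} under the condition
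\begin{equation}\label{weyl}
V(t):=\sum_{\lambda_j\ge t}\frac{s_j^2}{\lambda_j}\sim c_Vt^{-1-\nu}\quad(t\to0),\qquad c_V,\nu>0.
\end{equation}
It implies \eqref{summable} for $2p>\nu$. If $s_j=s>0$ and $\sigma_j\sim c_0j^{-a}$, it holds with $\nu=1/(2a)$.

\subsection{The monotone oracle}
Let $R^*$ be the infimum of $R(\phi)$ over all nondecreasing filters. These include spectral cut-off, Landweber iteration with unit step, Showalter's method and every iterated Tikhonov method. The infimum is taken with knowledge of $\ud$ and of the noise.

\begin{theorem}\label{monotone_oracle}
Assume \eqref{weyl}, and let $r=L^2$. For all $\eta,M>0$ there are $c,C,q_0>0$ such that, for $q\ge q_0$ and $\|\ud\|\le M$,
\[
\E\sup_{k\ge\min\{k_*,k(t)\}}\|\hat u_k-\ud\|^2\le(1+\eta)R^*+C\,\frac{L^{6+6/\nu}}q,\qquad t:=c\,(1+qR^*)^{-1/(1+\nu)}.
\]
\end{theorem}
\begin{proof}
Let $\eta<1$ and $Q=1+qR^*\le1+qM^2$. Choose a nondecreasing filter $\phi$ with $qR(\phi)\le Q$. By \eqref{weyl}, we can fix $c\le1$ so that $V(et)\ge Q/\eta^2$. Since $\phi(et)^2V(et)\le qR(\phi)$, it follows that $\phi(et)\le\eta$. Also $t\ge9r/q$ for large $q$. We apply Theorem~\ref{main} to $\phi_1(\lambda)=\phi(e^h\lambda)\mathbf 1_{[t,\infty)}(\lambda)$, and bound the two parts of $R_h(\phi_1)$ separately.

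\emph{Bias.} Let $|\log(\lambda/\lambda_j)|\le h$. If $\lambda_j\ge et$, then $\phi_1(\lambda)\ge\phi(\lambda_j)$. Otherwise $\phi(\lambda_j)\le\eta$. In both cases $1-\phi_1(\lambda)\le(1-\phi(\lambda_j))/(1-\eta)$.

\emph{Variance.} In the same window, $\phi_1(\lambda)\le\phi(e^{2h}\lambda_j)$. Let $\omega$ be the measure that puts mass $s_j^2/\lambda_j$ at $\lambda_j$ for each $j$. For small $h$, every half-line $I\subset(0,\infty)$ that is unbounded above satisfies
\[
\omega(e^{-2h}I)\le(1+\eta)\,\omega(I)+C.
\]
Indeed, \eqref{weyl} gives this with $C=0$ when the endpoint of $I$ is below some $t_\eta>0$. Otherwise the left side is at most $V(e^{-2}t_\eta)$. Taking $I=\{\phi^2>x\}$ and integrating over $x\in(0,1)$ gives
\[
\int\phi(e^{2h}\lambda)^2\,d\omega\le(1+\eta)\int\phi^2\,d\omega+C.
\]

Hence $R_h(\phi_1)\le(1-\eta)^{-2}R(\phi)+C/q$. By Young's inequality, the middle term of \eqref{oracle} is at most
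\[
CL^6Q^{1/(1+\nu)}/q\le\eta Q/q+C'L^{6+6/\nu}/q.
\]
The resulting factor in front of $R^*$ is $(1+3/L)(1-\eta)^{-2}+\eta$. Renaming $\eta$ completes the proof.
\end{proof}

\subsection{The exact minimax constant}
We now assume
\begin{equation}\label{white}
\sigma_j\sim c_0j^{-a}\quad(a,c_0>0),\qquad s_j=s>0\ \text{ for all }j.
\end{equation}
This covers white noise of any distribution. For $\mu,M>0$ let $\mathcal M=\{(\T^*\T)^\mu w:\|w\|\le M\}$. Let $\mathcal R_q$ be the minimax mean squared error over $\mathcal M$, among all estimators, when the noise is \emph{Gaussian} white noise of variance $s^2$. We use the following case of Pinsker's theorem \cite{Pinsker}, see also \cite{Cavalier,CT}.

\begin{proposition}\label{pinsker}
Let $D=q^{1/(4\mu a+2a+1)}$ and $\phi_0(x)=(1-x^{-\mu})_+$. There are $t_q\asymp D^{-2a}$ such that
\[
\sup_{\ud\in\mathcal M}R(\phi_0(\cdot/t_q))=(1+o(1))\mathcal R_q,\qquad \mathcal R_q\asymp t_q^{2\mu}\asymp q^{-1}t_q^{-1-\nu},\qquad \nu=\frac1{2a}.
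\]
\end{proposition}

This estimator uses $\asymp D$ singular triplets, together with the values of $\mu$, $M$ and $s$.

\begin{theorem}\label{minimax}
Assume \eqref{white}, and let $r=L^2$. For all $\mu,M>0$ there is $C$ such that, with $k_q=C(L^2D^a)^{1/(a+1)}$,
\[
\sup_{\ud\in\mathcal M}\E\sup_{k\ge\min\{k_*,k_q\}}\|\hat u_k-\ud\|^2\le(1+o(1))\,\mathcal R_q.
\]
\end{theorem}
\begin{proof}
The filter in Proposition~\ref{pinsker} is nondecreasing, so $R^*\le(1+o(1))\mathcal R_q$ uniformly on $\mathcal M$. In Theorem~\ref{monotone_oracle} the remainder is $o(\mathcal R_q)$, and $t\ge c'D^{-2a}$ because $q\mathcal R_q\asymp D^{2a+1}$. This proves the bound for $k\ge k_*$.

To obtain a constant $C$ independent of $\eta$, apply Theorem~\ref{main} directly to $\phi_0(e^h\,\cdot/t_q)$, which has cutoff $t_q/e$. The bias part of its $R_h$ is at most the bias part of $R(\phi_0(\cdot/t_q))$. The variance part is handled as in the preceding proof. Thus its $R_h$ is at most $(1+o(1))\mathcal R_q$ on $\mathcal M$. The remainder in \eqref{oracle} is $O(L^6t_q^{\nu}\mathcal R_q)=o(\mathcal R_q)$, and $k(t_q/e)\le k_q$ by \eqref{count}.
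\end{proof}

The constant cannot be improved, because Gaussian white noise is among the permitted distributions. The same accuracy is reached with a fixed amount of range restriction. For $a>1/4$, the starting vector $y=\T\T^*\bar v$ is enough.

\begin{theorem}\label{fixed_r}
Assume \eqref{white}, and run Algorithm~\ref{algo} with a fixed integer $r>1+1/(4a)$. For all $\mu,M>0$,
\[
\sup_{\ud\in\mathcal M}\E\sup_{k\ge k_*}\|\hat u_k-\ud\|^2\le(1+o(1))\,\mathcal R_q.
\]
\end{theorem}
\begin{proof}
Write $t=t_q$. Since $2r-2>\nu$, condition \eqref{summable} holds with $p=r-1$. From $\#\{j:\lambda_j\ge x\}\le Cx^{-\nu}$, dyadic summation gives
\begin{equation}\label{sums}
\sum_j(\lambda_j/x)^\beta e^{-\lambda_j/x}\le C_\beta\,x^{-\nu}\qquad(x>0,\ \beta>\nu).
\end{equation}

\emph{Step 1: a comparison function.} Fix $\eta>0$. For $A\ge1$, choose a continuous $\phi_1$ with $\phi_0\le\phi_1\le1$ that equals $\phi_0$ on $(0,A]$ and $1$ on $[2A,\infty)$. Replacing $\phi_0(\cdot/t)$ by $\phi_1(\cdot/t)$ raises the risk by at most $V(At)/q$. We fix $A$ so that this is at most $\eta^2t^{2\mu}$.

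Let $\chi(x)=(1-e^{-x})^r$. The function $e^{x/2}(\phi_1(x)/\chi(x)-1)$ extends continuously to $[0,\infty]$. By the Weierstrass theorem it is within $\eta$ of $P(e^{-x})$ for some polynomial $P$. Then
\[
\psi_1(x):=\chi(x)\big(1+e^{-x/2}P(e^{-x})\big)\quad\text{satisfies}\quad|\psi_1(x)-\phi_1(x)|\le\eta\,x^re^{-x/2}.
\]
Put $\psi=\psi_1(\cdot/t)$. The source condition and \eqref{sums} with $\beta=2r-1$ give
\[
\sum_j\big(\psi(\lambda_j)-\phi_1(\lambda_j/t)\big)^2\Big((\ud_j)^2+\frac{s^2}{q\lambda_j}\Big)\le C\eta^2t^{2\mu},
\]
with $C$ independent of $\eta$. By the triangle inequality, $R(\psi)^{1/2}\le(1+C\eta+o(1))\mathcal R_q^{1/2}$ on $\mathcal M$.

Since $(1-e^{-x})/x$ is the Laplace transform of $\mathbf 1_{[0,1]}$, we have $\psi_1(x)=x^rF_{m_1}(x)$. Here $m_1$ is a linear combination of translates of the $r$-fold convolution of $\mathbf 1_{[0,1]}$. Hence $\psi(\lambda)=\lambda^rF_m(\lambda)$ with $m(\tau)=t^{1-r}m_1(t\tau)$ and $\|m\|_2=C_\eta t^{1/2-r}$.

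\emph{Step 2: the remainders.} Apply Proposition~\ref{pathwise} with $\Theta=L/t$. This is at most $q$ for large $q$, since $qt\asymp t^{-2\mu-\nu}$. The source condition and \eqref{sums} with $\beta=2r-2$ give
\[
\|m\|_2^2\,\E\|e^{-\Theta B/3}y\|^2\le C_\eta t^{1-2r}\big(\Theta^{1-2r-2\mu}+q^{-1}\Theta^{2-2r+\nu}\big)\le C_\eta L^{2-2r+\nu}t^{2\mu}=o(\mathcal R_q).
\]
Also $\|m\|_2^2q^{-2r}\le C_\eta(qt)^{-2r}=o(\mathcal R_q)$ and $\varepsilon^2\Theta+\E Z\le CL^5/(qt)=o(\mathcal R_q)$. Now use \eqref{training} and let $\eta\to0$.
\end{proof}

\section{Examples and discussions}\label{sec:examples}

\subsection{X-ray CT}
In the standard weighted spaces, the Radon transform on the unit disc has singular values proportional to $(n+1)^{-1/2}$ with multiplicity $n+1$ \cite[Chapter~IV]{Natterer}. With white noise, \eqref{white} therefore holds with $a=1/4$. By Theorem~\ref{minimax}, \texttt{CFGK} has the exact minimax accuracy after $O(D^{1/5}L^{8/5})$ steps, against $\asymp D$ singular triplets for Pinsker's estimator. Theorem~\ref{fixed_r} allows $r=3$.

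The stopping rule is not claimed to detect this early index. For $r=L^2$, Lemma~\ref{termination} and \eqref{count} give $k_*=O(q^{2/5}L^{8/5})$ with probability $1-O(q^{-2})$. This is still $o(D)$ whenever $\mu<1$.

\subsection{Randomly selected equations}
Consider compact operators $\T_1,\dots,\T_n$ of norm at most one. Suppose that each measurement picks a uniform index $I$ and returns $\T_I\ud+\zeta$, with fresh independent centered noise $\zeta$ of covariance at most $s^2$. Give the product space the inner product $n^{-1}\sum_i\langle\cdot,\cdot\rangle$, and let $\T$ be the stacked operator. The functional $w\mapsto\langle\T_I\ud+\zeta,w_I\rangle$ is an unbiased measurement of $\T\ud$. It satisfies \eqref{noise} with $\delta^2=s^2+\max_i\|\T_i\ud\|^2$. So Theorem~\ref{main} applies whenever \eqref{summable} holds, although the covariance depends on $\ud$ and need not commute with $B$.

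\subsection{Averaging is not enough}
It is customary to replace repeated measurements by their average and an estimate of the noise level. The last theorem shows that this can cost a power of $q$. The noise level is no help here, since the covariance has the same eigenvalues throughout the family.

\begin{theorem}\label{averaging}
Let $\sigma_j=j^{-a}$ with $a>0$. There are $c,C>0$ and, for each large $q$, a family $\mathcal C_q$ of problems with $\|\ud\|\le1$ and Gaussian noise whose covariance is an orthogonal projection of one common rank, such that:
\begin{enumerate}
\item[(i)] Algorithm~\ref{algo} with $\delta=1$ and $r=L^2$ satisfies $\E\|\hat u_{k_*}-\ud\|^2\le CL^4q^{-1/(2a+1)}$ on $\mathcal C_q$;
\item[(ii)] every measurable map $\Phi$ satisfies $\sup_{\mathcal C_q}\E\|\Phi(q^{-1}\sum_iv_i)-\ud\|^2\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d$ be the largest integer with $3d(5d)^{2a}\le q$. Put $J_1=\{d+1,\dots,2d\}$ and $J_2=\{4d+1,\dots,5d\}$. In a problem of type $i\in\{1,2\}$, the solution lies in the unit ball of $\operatorname{span}\{\be_j:j\in J_i\}$, and the noise is standard Gaussian on $\operatorname{span}\{\bff_j:j\in J_{3-i}\}$. Let $\mathcal C_q$ consist of all these problems.

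(i) Take $\phi=\mathbf 1_{[\lambda_{3d},\infty)}$ for type 1 and $\phi=\mathbf 1_{[\lambda_{6d},\lambda_{3d}]}$ for type 2. Then $R_h(\phi)=0$ as soon as $e^h<(6/5)^{2a}$. Apply Theorem~\ref{main} with $t=\lambda_{6d}$ and a fixed $p>1/(4a)$.

(ii) Let $g$ be centered Gaussian on $\operatorname{span}\{\bff_j:j\in J_1\cup J_2\}$, with independent coordinates of variance $1/q$. Put $u^{(i)}=\sum_{j\in J_i}\sigma_j^{-1}\langle g,\bff_j\rangle\be_j$. Given $u^{(i)}$, the vector $g$ has the law of the average for the solution $u^{(i)}$ and the noise of type $i$.

By Chebyshev's inequality, the event $\mathcal A=\{d\le q\|g\|^2\le3d\}$ has probability at least $1-4/d\ge1/2$. On $\mathcal A$ we have $\|u^{(i)}\|\le1$ and $\|u^{(1)}-u^{(2)}\|^2\ge d^{2a+1}/q$. The supremum in (ii) is therefore at least
\[
\frac12\sum_{i=1}^2\E\big[\mathbf 1_{\{\|u^{(i)}\|\le1\}}\|\Phi(g)-u^{(i)}\|^2\big]\ge\frac14\E\big[\mathbf 1_{\mathcal A}\|u^{(1)}-u^{(2)}\|^2\big]\ge\frac{d^{2a+1}}{8q}\ge c.\qedhere
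\]
\end{proof}

Part (i) used only \eqref{oracle}. Hence no function of the average satisfies that inequality, even with its right side multiplied by $q^\beta$ for some $\beta<1/(2a+1)$.

\section{Conclusion}\label{sec:conclusion}
When independent measurements supply the basis and the coefficients, the Golub--Kahan process learns its own spectral filter. The error bound does not deteriorate with the iteration index, and it needs only second moments of the noise. For white noise and power-law singular values, it gives the exact minimax constant after a number of steps that matches the conjugate gradient count up to logarithms.

The analysis assumes exact arithmetic. Its constants are large, and we report no numerical experiments. Three further questions remain. The first is whether the running time, and not only the accuracy, can adapt to the smoothness. The second is an analogue for the Arnoldi process. The third is an extension to the convex penalties of \cite{VBG}, for which the orthogonal decomposition used in Lemma~\ref{monotone} is not available.

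\end{document}
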